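# First Passage Time Densities from Logarithmically Many Crossing Densities: the Weak-Noise Resonate-and-Fire Model near Grazing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first passage time (FPT) density of a resonant neuron is a train of peaks, and $p$ terms of the Wiener–Rice series reproduce $p$ of them. We determine how much more can be extracted from the same $p$ joint densities of upcrossings. The model is a harmonic oscillator with friction $\gamma$ and white noise of intensity $D$, observed over $N$ periods. We assume that $N$ is large, that $D+\gamma^2/D$ is below a fixed power of $1/N$, and that the reset orbit grazes or nearly grazes the threshold.

An explicit approximation built from $O(\ln N)$ crossing densities then reproduces the first $N$ peaks with integrated error at most $2N^{-3}$. This order is optimal among formulas that use only the crossing densities on the observed interval and apply to general differentiable processes. For $p\le c\ln N$ we construct a process that has exactly the oscillator's first $p$ crossing densities there, but fires within $N$ periods with certainty. This is possible even for resets at which the oscillator fires with probability below one percent.

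## I. Introduction

In a neuron model with threshold and reset, the interval between spikes is the first passage time (FPT) of the voltage to the threshold. Its density $\mathcal F(T)$ is rarely known when the voltage is differentiable in time. The joint densities $n_1,n_2,\dots$ of upcrossings of the threshold are easier to obtain, because they involve no absorbing boundary. Since the work of Rice [1] and Stratonovich [2], they have been a standard starting point for approximating $\mathcal F$. The convergence and numerical use of the resulting series are treated in [3–5].

Our question comes from the study by Verechtchaguina, Sokolov and Schimansky-Geier [6] of the resonate-and-fire neuron [7]. They reset a harmonic oscillator to $x_0=-1$ and place the threshold at $x_b=1$. At small friction, one, two and three terms of the Wiener–Rice series reproduce one, two and three peaks of $\mathcal F$. The Hertz and Stratonovich decoupling approximations fail for those parameters. Later work developed second-order decoupling for moving boundaries [8] and treated the underdamped oscillator by spectral and energy methods [9]. We ask whether one peak per density is a limit of the densities or only of the series.

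The closest general results concern approximate inclusion–exclusion. Linial and Nisan [10] showed that, for $N$ arbitrary events, intersections of order about $\sqrt N$ are necessary and sufficient to estimate the probability of the union. Kahn, Linial and Samorodnitsky [11] sharpened the error bounds. With one event per period, this theory reaches at most about $p^2$ peaks. Polylogarithmic order is known to suffice for unions of conjunctions of independent bits [12], and many distributions with prescribed low-order marginals are constructed in [13]. The crossings of a weakly damped oscillator, however, are strongly dependent at all the separations considered here.

In the present work we show that, for weak noise, weak friction and nearly grazing reset, the correct order is $\ln N$. Thus $p$ densities determine exponentially many peaks, and no more. Sections II and III give the general relations and the precise assumptions. Section IV confirms the rule of one peak per term. Section V constructs the approximation of logarithmic order (Theorem 1), and Section VI proves the matching lower bound (Theorem 2).

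## II. Exact relations for the crossing densities

We consider processes with continuously differentiable trajectories that start below $x_b$ and meet this level only with nonzero velocity. Let $X$ be the finite set of upcrossing times in a fixed observation interval, and let $m(I)$ be the number of them in $I$. The function $n_j$ is the density of the expected number of ordered $j$-tuples of distinct points of $X$.

For a Gaussian process whose positions and velocities at distinct times have a nondegenerate joint density $P$, Rice's formula [4, Chap. 3] gives

$$
n_j(t_1,\dots,t_j)=\int_{(0,\infty)^j}v_1\cdots v_j\,P(x_b,v_1,t_1;\dots;x_b,v_j,t_j)\,d\mathbf v. \tag{1}
$$

The truncation of the Wiener–Rice series after $p$ terms is

$$
\mathcal F_p(T)=\sum_{j=0}^{p-1}\frac{(-1)^j}{j!}\int_{[0,T]^j}n_{j+1}(T,\mathbf t)\,d\mathbf t. \tag{2}
$$

It gives weight $1$ to the first upcrossing. An upcrossing preceded by $m\ge1$ others receives weight $(-1)^{p-1}\binom{m-1}{p-1}$.

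Call two processes *$p$-equivalent* if their densities $n_1,\dots,n_p$ agree almost everywhere on the observation interval. Equivalently, they give the same expectation to every *statistic of order $p$*,

$$
f(X)=\sum_{A\subset X,\ |A|\le p}\omega(A), \tag{3}
$$

where $\omega$ is bounded and measurable.

These statistics have a *locality* property. If the interval is divided into finitely many parts, then $f$ is a finite sum of terms, each depending on the upcrossings in at most $p$ parts. To see this, group the sets $A$ by the parts they meet.

## III. Weakly driven harmonic oscillator: resonate-and-fire

The model is

$$
\dot x=v,\qquad \dot v=-\gamma v-x+\sqrt{2D}\,\xi(t),\qquad x_b=1, \tag{4}
$$

where $\xi=\dot W$ is standard white noise, $D>0$ and $\gamma\ge0$. Put $\sigma=\sqrt{2\pi D}$ and take the reset $x_0=-1+a\sigma$, $v_0=0$. The reset of [6] is $a=0$.

The undamped noiseless orbit has its crests at $\tau_k=(2k-1)\pi$, $k\ge1$. Set $\tau_0=0$. By the *$k$th peak* we mean the restriction of $\mathcal F$ to $(\tau_{k-1},\tau_k]$. The observation interval is $[0,\tau_N]$, and $\mathcal S_N$ is the probability that $X=\emptyset$.

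Throughout, $N$ exceeds a sufficiently large absolute constant and

$$
\varepsilon:=D+\gamma^2/D\le N^{-12},\qquad 0\le a\le3\sqrt N. \tag{5}
$$

In particular $D,\gamma\le\varepsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathsf P,\mathsf E$ for probability and expectation on $[0,\tau_N]$, and $\mathsf P_0,\mathsf E_0$ for the same oscillator with $\gamma=0$.

### A. Close upcrossings

We first show that for every interval $I$ of length at most $1/4$,

$$
\mathsf E\binom{m(I)}{j}\le C^j\sqrt D,\qquad j\ge2. \tag{6}
$$

The same bound holds conditionally on the path up to any time that precedes $I$ by at least $1$.

Let $g$ solve $\ddot g+\gamma\dot g+g=0$ with $g(0)=0$, $\dot g(0)=1$, and put $\bar g(t)=\int_0^tg$. Always $|\dot g|\le1$, and $\dot g\ge0.9$ for $t\le1/4$. Start the process at $(1,u)$. At time $t$, the point $(1,v)$ deviates from the mean state by $\Delta_x=\bar g-ug$ and $\Delta_v=v+g-u\dot g$. Hence

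$$
u=\frac{\bar g-\Delta_x}{g},\qquad v+g-\frac{\dot g\,\bar g}{g}=\Delta_v-\frac{\dot g\,\Delta_x}{g}.
$$

For $t\le1/4$ we have $g-\dot g\bar g/g\ge t/3$. Therefore $u+v+t\le C(|\Delta_x|/t+|\Delta_v|)$ when $u,v>0$.

The covariance matrix of $(x/t,v)/\sqrt{Dt}$ extends continuously to a positive definite matrix at $t=0$. It is therefore uniformly bounded and uniformly positive definite for $t,\gamma\le1/4$. It follows that

$$
P(1,v,t\,|\,1,u,0)\le\frac{C}{Dt^2}\exp\Big[-c\,\frac{u^2+v^2+t^2}{Dt}\Big]. \tag{7}
$$

Let $J(u,v)$ be the integral of the left side over $0<t\le1/4$. Integrating (7) over $t$ gives $J\le C/(u^2+v^2)$. Integrating instead over $v$ first, and using $e^{-y^2}\le1/y$, gives the second of the bounds

$$
\int_0^\infty J\,dv\le\frac Cu,\qquad
\int_0^\infty vJ\,dv\le C\int_0^\infty\frac{\sqrt{Dt}}{ut}\,e^{-ct/D}dt\le\frac{CD}{u}. \tag{8}
$$

Order the times in (1), use the Markov property, and integrate backwards from the last upcrossing. The second bound in (8) applies once. At each remaining step the factor $1/v$ cancels the velocity in (1), and the first bound applies. Thus

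$$
\mathsf E\binom{m(I)}j\le C^{j-1}D\int_I P_1(t)\,dt,
$$

where $P_1(t)$ is the density of $x(t)$ at $1$. After one unit of time the variance is at least $cD$, so $P_1\le C/\sqrt D$ from any initial state. For $t\le1$ the mean $x_0(1-\bar g)$ is nonpositive, so $P_1\le1$. This proves (6).

Define the windows $U_k=(\tau_k-\frac18,\tau_k]$, their counts $m_k=m(U_k)$, and

$$
\Gamma=\prod_{k\le N}\max(1,2m_k-1).
$$

By (6) and Minkowski's inequality, every moment of $|X|/N$ is bounded uniformly under (5). Conditioning successively on the past of each window gives the second of the estimates

$$
\mathsf E(1+|X|)^4\le CN^4,\qquad \mathsf E\,\Gamma^8\le(1+C\sqrt D)^N\le C. \tag{9}
$$

### B. Reduction to a random walk

Let $Y_k=(1-x(\tau_k))/\sigma$ be the depth of the $k$th crest below threshold, and let $b_k=\mathbf 1\{Y_k<0\}$. Under $\mathsf P_0$,

$$
x(t)=-(1-a\sigma)\cos t+y(t),\qquad y(t)=\sqrt{2D}\int_0^t\sin(t-s)\,dW_s.
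$$

Since $\sin(\tau_k-s)=\sin s$, the sequence $Y_k$ has the law of a standard Brownian motion started at $a$ and sampled at the times $k-\frac12$. It is independent of the velocities at all crest times, because $\int_0^{\tau_k}\sin s\cos s\,ds=0$.

Let $\Omega$ be the event that, for every $k\le N$, the interval $(\tau_{k-1},\tau_k]$ contains exactly $b_k$ upcrossings, all lying in $U_k$. We claim that

$$
\sup_A|\mathsf P(A)-\mathsf P_0(A)|,\quad \mathsf P_0(\Omega^c),\quad \mathsf P(\Omega^c)\quad\le\quad\delta:=CN\varepsilon^{1/6}. \tag{10}
$$

By Girsanov's theorem, the relative entropy of $\mathsf P_0$ with respect to $\mathsf P$ is $\frac{\gamma^2}{4D}\mathsf E_0\int v^2dt\le CN\varepsilon$. Pinsker's inequality gives the first bound. It remains to estimate $\mathsf P_0(\Omega^c)$.

Outside an event of $\mathsf P_0$-probability $CND^{1/6}$, three statements hold:

1. $|y|,|\dot y|\le D^{1/3}$ on $[0,\tau_N]$. This follows from Doob's inequality, since $y^2+\dot y^2=2D|\int_0^te^{is}dW_s|^2$.
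2. $|Y_k|>D^{1/6}$ for every $k\le N$.
3. Every interval $[\tau_k-\frac18,\tau_k+\frac18]$ contains at most one upcrossing, by (6).

The first statement keeps $x$ below $1$ outside these intervals. Inside them, at distance $u$ from $\tau_k$, it gives

$$
x(t)\le x(\tau_k)-u^2/4+D^{1/3}u\le x(\tau_k)+D^{2/3}.
$$

If $Y_k>D^{1/6}$, this is below $1$. If $Y_k<0$, there is an upcrossing in $U_k$, and the third statement makes it the only one. This proves (10).

We will use the kernel of Brownian motion killed at zero,

$$
d_t(y,z)=\varphi_t(y-z)-\varphi_t(y+z)=\varphi_t(y-z)\big(1-e^{-2yz/t}\big), \tag{11}
$$

where $y,z\ge0$ and $\varphi_t$ is the centered Gaussian density of variance $t$. For $a=0$ one has

$$
ck^{-1/2}\le\mathsf P_0(b_1=\dots=b_k=0)\le k^{-1/2},\qquad
\mathsf P_0(b_1=\dots=b_{k-1}=0,\ b_k=1)\ge ck^{-3/2}. \tag{12}
$$

The lower bounds follow from (11) by requiring $Y_1\in[1,2]$ and, for the second, also $Y_{k-1}\in[1,2]$. For the upper bound, enlarge the first step by the factor $\sqrt2$, which can only increase the probability. By the Sparre Andersen theorem [14], the probability then equals $4^{-k}\binom{2k}{k}$.

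## IV. Truncation approximations

Take $a=0$ and let $\varepsilon\to0$ with $p,k,N$ fixed. Put $B=b_1+\dots+b_{k-1}$. The weights following (2), together with (10) and the bounded moments of $|X|$, give

$$
\int_{\tau_{k-1}}^{\tau_k}|\mathcal F_p-\mathcal F|\,dT\ \longrightarrow\ \mathsf E_0\Big[b_k\binom{B-1}{p-1};\ B\ge p\Big]. \tag{13}
$$

The limit vanishes for $k\le p$. For $k>p$ it is at least $\mathsf P_0(b_1=\dots=b_k=1)$. By symmetry, this equals the limiting mass of all the peaks after the $k$th. Thus $p$ terms reproduce exactly $p$ peaks, as observed in [6] for $p\le3$.

## V. Multiscale approximations

The series (2) treats all earlier upcrossings alike. We instead inspect a coarse grid of crests and expand in the number of times the grid must be refined. Refinement is familiar from the adaptive simulation of first passages [15], where path values show where to refine. Here no subthreshold values are available, and the result must be a polynomial in the crossing counts.

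### A. Expansion in the number of refinements

Fix integers $K\ge M\ge16$, to be chosen below. A *block* of length $\ell$ is a set of sites $I=\{u,\dots,u+\ell\}$.

If $\ell\le K$, the block is a *leaf*, and its grid is the whole block. Otherwise its grid is $\{u+\lfloor i\ell/K\rfloor:0\le i\le K\}$. In that case we split it into $M$ consecutive *children* that share endpoints and whose lengths differ by at most one. These lengths lie in $[\ell/(2M),\,2\ell/M]$.

Let $G_I$ be the product of $1-b_i$ over the grid of $I$. Define $Z_I(s)=G_I$ for a leaf, and otherwise

$$
Z_I(s)=G_I\Big[1-s+s\prod_{J\text{ child of }I}Z_J(s)\Big]. \tag{14}
$$

Call $I$ *clear* if $b$ vanishes on $I$, *seen* if $G_I=0$, and *missed* otherwise. Then $Z_I\equiv1$ for a clear block and $Z_I\equiv0$ for a seen block. In all cases $Z_I(1)$ is the indicator that $I$ is clear. Leaves are never missed.

Fix $r\ge1$. Let $Q_k(b_1,\dots,b_k)$ be the sum of the coefficients of $s^0,\dots,s^r$ in $Z_{\{1,\dots,k\}}(s)$, made multilinear by the rule $b_i^2=b_i$. Put $Q_0=1$. We will prove that

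$$
Q_k(0)=1,\qquad \deg Q_k\le Cr,\qquad \max_{\{0,1\}^k}|Q_k|\le C^r, \tag{15}
$$

$$
\mathsf E_0\big[Q_k^2;\ (b_1,\dots,b_k)\ne0\big]\le2^{-r}. \tag{16}
$$

The first identity is immediate. By induction in (14), the coefficient of $s^j$ has degree at most $(K+1)(1+Mj)$ in $b$. A second induction gives $|Z_I(s)|\le2$ for complex $|s|\le2^{-M-1}$. Cauchy's estimate for the coefficients completes (15).

For (16), define a count $\kappa(I)$ of missed blocks. Set $\kappa(I)=0$ if $I$ is not missed. For a missed block, set $\kappa(I)=1$ if some child is seen, and $\kappa(I)=1+\sum_J\kappa(J)$ otherwise.

For fixed $b$, induction shows that $Z_I(s)$ has degree at most $\kappa(I)$ in $s$. It also shows that the absolute values of its coefficients sum to at most $3^{\kappa(I)}$. Hence, for $b\ne0$, we have $Q_k=0$ unless $\kappa>r$, and always $|Q_k|\le3^\kappa$. So (16) follows once we show

$$
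\mathsf E_0\big[18^{\kappa(I)};\ I\text{ missed}\big]\le1. \tag{17}
$$

### B. Few blocks are missed

Interpolate the walk $Y$ by Brownian motion. The *kernel* of an event on a block is the density of the final depth $z$, restricted to the event, given the initial depth $y$. Clear and missed blocks have $y,z\ge0$. Products of kernels will mean compositions on $[0,\infty)$. Put

$$
w_t(y)=e^{-y^2/(4t)},\qquad e_t(y,z)=t^{-1/2}w_t(y)w_t(z).
$$

*Fine grids.* Consider a block of length $t$ and a grid that contains its endpoints and has gaps at most $\mu t$. The event that the path is nonnegative on the grid but negative somewhere in the block has kernel at most $\eta(\mu)e_t$, where $\eta(\mu)\to0$ as $\mu\to0$.

To prove this, scale to $t=1$. The kernel is at most $\varphi_1(y+z)\le e^{-(y^2+z^2)/2}$, which settles large $y^2+z^2$. For bounded $y,z$ and any $u>0$, the event requires one of two things. Either the bridge oscillates by more than $u$ within time $\mu$, or its minimum lies in $[-u,0)$. The first probability tends to zero uniformly as $\mu\to0$. By (11), the second is at most $2u(y+z+u)$. Letting $u\to0$ proves the assertion.

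*One missed child.* For $0\le s\le\ell$ and $0<t\le\ell/8$ we have

$$
d_sw_t\le w_\ell,\qquad\text{and, if } s>0,\qquad d_sw_t\le C(t/s)\,w_\ell. \tag{18}
$$

Here $d_0$ is the identity. The first bound follows by Gaussian convolution. For the second, the mean value theorem gives

$$
d_s(y,z)\le Czs^{-1}e^{-(y-z)_+^2/(3s)}.
$$

Moreover,

$$
\frac{(y-z)_+^2}{3s}+\frac{z^2}{8t}\ge\frac{y^2}{3s+8t}\ge\frac{y^2}{4\ell}.
$$

The remaining integral is $\int_0^\infty ze^{-z^2/(8t)}dz=4t$, which proves (18).

Now let $\ell_1,\dots,\ell_M$ be the lengths of the children of a block of length $\ell$. Expand $\prod_i(d_{\ell_i}+\vartheta e_{\ell_i})$ for $0\le\vartheta\le1$. The term without any factor $e$ is $d_\ell$. By (18), the term with a single $e$, in position $i$, is at most

$$
\frac{C\vartheta\sqrt M}{i(M+1-i)}\,e_\ell.
$$

In the other terms, each integration between two factors $e$ is bounded by $\int_0^\infty w_t=\sqrt{\pi t}$. Summing, we obtain

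$$
\prod_{i=1}^M(d_{\ell_i}+\vartheta e_{\ell_i})-d_\ell\le\Big(C\vartheta\frac{\ln M}{\sqrt M}+C_M\vartheta^2\Big)e_\ell, \tag{19}
$$

where $C$ does not depend on $M$ or $K$, and $C_M$ depends only on $M$. The linear coefficient is small because the walk must avoid the threshold both before and after the missed child.

*Induction.* Let $H_I$ be the kernel of the event that $I$ is clear. Let $W_I$ be the kernel of the event that $I$ is missed, weighted by $18^{\kappa(I)}$. Put $\eta=\eta(2M/K)$. The fine-grid estimate bounds the unweighted kernel of a missed block by $\eta e_\ell$. It also gives $H_J\le d_t+\eta e_t$ for every child $J$ of length $t$, since $t\ge K/(2M)$.

Suppose that $\eta\le\theta\le1/2$ and that $W_J\le\theta e_t$ for all children. Separate the case in which some child is seen. The Markov property and (19) give

$$
W_I\le18\Big[\eta e_\ell+\prod_J(H_J+W_J)-\prod_JH_J\Big]
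\le18\Big[\eta+2C\theta\frac{\ln M}{\sqrt M}+4C_M\theta^2\Big]e_\ell.
$$

The second step uses that the difference of products is increasing in every $H_J$ and $W_J$.

Choose first $M$, then $\theta$, and then $K$, so that each of the three terms in the last bracket is at most $\theta/54$. Then $W_I\le\theta e_\ell$. Since $W_I=0$ for leaves, this holds for all blocks. Integration over $z$ gives at most $\theta\sqrt\pi<1$, which proves (17).

### C. Approximation of the FPT density

We now evaluate $Q_k$ at the window counts $m_1,\dots,m_k$ and square it. Squaring a weight that equals one on the desired configurations is the device of Selberg's sieve [16]. Expand the square in falling factorials:

$$
Q_{k-1}(m_1,\dots,m_{k-1})^2=\sum_\alpha c_{k,\alpha}\prod_{i<k}m_i(m_i-1)\cdots(m_i-\alpha_i+1).
$$

For $\tau_{k-1}<T\le\tau_k$ define

$$
\mathcal F^+(T)=\sum_\alpha c_{k,\alpha}\int_{U_1^{\alpha_1}\times\dots\times U_{k-1}^{\alpha_{k-1}}}n_{|\alpha|+1}(T,\mathbf t)\,d\mathbf t. \tag{20}
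$$

Take $r=\lceil4\log_2N\rceil$. The coefficients do not depend on $\gamma$, $D$ or $a$. By (15), only densities of order $O(\ln N)$ occur.

**Theorem 1.** *There is an absolute constant $C_1\ge12$ with the following property. Let $N$ be sufficiently large, $\varepsilon\le N^{-C_1}$, $0\le a\le3\sqrt N$ and $p\ge C_1\ln N$. Then (20) involves only $n_1,\dots,n_p$. The FPT density $\widetilde{\mathcal F}$ of the oscillator, or of any process $p$-equivalent to it on $[0,\tau_N]$, satisfies*

$$
\widetilde{\mathcal F}\le\mathcal F^+\ \text{a.e.},\qquad \int_0^{\tau_N}(\mathcal F^+-\widetilde{\mathcal F})\,dT\le2N^{-3}. \tag{21}
$$

*Proof.* For any such process, the integral of $\mathcal F^+$ over a set $A\subset(\tau_{k-1},\tau_k]$ is the expectation of $Q_{k-1}^2m(A)$. Every upcrossing has nonnegative weight, and the first has weight $Q_{k-1}(0)^2=1$. This gives the pointwise inequality.

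In the same way, the probability of no upcrossing is at most the expectation of $Q_N^2$, which is a statistic of order $p$. The integral in (21) is therefore at most

$$
\Delta=\mathsf E\Big[\sum_{k=1}^NQ_{k-1}^2\,m\big((\tau_{k-1},\tau_k]\big)+Q_N^2-1\Big]. \tag{22}
$$

On $\Omega$ all counts in (22) equal the indicators $b_k$. The bracket is then at most

$$
\sum_{k=1}^NQ_k(b)^2\,\mathbf 1\{(b_1,\dots,b_k)\ne0\}.
$$

By (10), (15) and (16), its expectation is at most $N(2^{-r}+C^r\delta)$.

For arbitrary counts, multilinear interpolation from the cube gives

$$
|Q_k|\le C^r\prod_{i\le k}(|1-m_i|+m_i)\le C^r\Gamma.
$$

By (9) and Hölder's inequality, $\Omega^c$ contributes at most

$$
C^r\,\mathsf E\big[\Gamma^2(1+|X|);\,\Omega^c\big]\le C^rN\sqrt\delta.
$$

Altogether $\Delta\le N^{-3}+N^C\varepsilon^{1/12}$. A sufficiently large $C_1$ gives (21). ∎

## VI. Lower bound for approximations of finite order

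We next show that no rearrangement, decoupling or nonlinear use of the crossing densities can reduce the order below a constant times $\ln N$.

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. Let $N$ be sufficiently large, assume (5), and let $1\le p\le c_2\ln N$. Then some process is $p$-equivalent to the oscillator on $[0,\tau_N]$ and has an upcrossing there with probability one. Its law has a bounded density with respect to $\mathsf P$. The peaks with numbers in $[N/3,\,2N/3+1]$ gain total mass at least $\frac35\mathcal S_N$.*

The idea is to remove the trajectories without upcrossings and add trajectories that cross during only one short interval. We then compensate for this change by a small reweighting of all trajectories.

### A. Cells and skeletons

For even $j\in[N/3,2N/3]$, call $(\tau_{j-1},\tau_{j+1}]$ the *cell* $j$. Let $\chi_j$ indicate that it contains an upcrossing. Let $h_j$ be the conditional probability of this under $\mathsf P$, given the states $(x,v)$ at both ends.

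The cell is *active* if $Y_{j\pm1}\in[1,2]$ and $10^{-3}\le h_j\le1-10^{-3}$. For an active cell put

$$
\zeta_j=\frac{\chi_j}{h_j}-\frac{1-\chi_j}{1-h_j},
$$

and otherwise put $\zeta_j=0$. Thus $|\zeta_j|\le10^3$, and $\zeta_j$ has mean zero given the end states.

Let $c_0=e^{-4}/\sqrt{2\pi}$. Fix an odd integer $\Lambda\ge17$ with $\ln\Lambda\ge300\ln(1/c_0)$, and put $L=\lfloor\log_\Lambda(N/10)\rfloor$. Then

$$
4^{3L}\le c_0^{-3L}\le N^{0.01}. \tag{23}
$$

The *skeleton* of $j$ consists of the site $N$ and the odd sites $\Lambda^l$ and $j\pm\Lambda^l$, for $0\le l\le L$. Its crest times divide $(0,\tau_N]$ into the cell $j$ and $3L+3$ other *pieces*. No cell is cut. Let $\mathcal G_j$ be generated by the states at these times. Given $\mathcal G_j$, the paths on the pieces and on the cell are independent.

For piece $i$, define two events:

- $E_i$: the piece contains no upcrossing and no active cell.
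- $F_i$: the piece contains at most $N^{3/4}$ active cells.

Let $B_j\in\mathcal G_j$ be the event that cell $j$ is active and that, for every piece,

$$
\mathsf P(E_i|\mathcal G_j)\ge q,\qquad \mathsf P(F_i|\mathcal G_j)\ge\tfrac12.
$$

We claim that, for a suitable absolute constant $q\in(0,\frac12]$,

$$
\mathsf P(B_j)\ge cN^{-0.51}. \tag{24}
$$

To prove this, first work under $\mathsf P_0$. Let $A_j$ be the event that $Y_{\Lambda^l}-a$ and $Y_{j\pm\Lambda^l}$ lie in $[\Lambda^{l/2},2\Lambda^{l/2}]$ for every $l\le L$, and that $Y_N\in[\Lambda^{L/2},2\Lambda^{L/2}]$.

A step between scales $l$ and $l+1$ has variance between $\Lambda^{l+1}/2$ and $\Lambda^{l+1}$. Its required displacement is at most $2\Lambda^{(l+1)/2}$. So each of the $2L$ steps to a larger scale has conditional probability at least $c_0$. Each of the $L$ steps to a smaller scale has conditional probability at least $c_0\Lambda^{-1/2}$.

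The first step and the step across the cell have probability at least $c$. So do the two long steps, whose variances lie in $[N/10,N]$ and whose displacements are at most $4\sqrt N$. Hence

$$
\mathsf P_0(A_j)\ge c\,c_0^{3L}\Lambda^{-L/2}\ge cN^{-0.51}. \tag{25}
$$

Given $\mathcal G_j$, the walk between skeleton sites is a sampled Brownian bridge. On $A_j$ we have three conditional estimates.

1. Let $E_i'$ require $Y>2$ at all interior sites of piece $i$, and $Y>0$ at its right end. Then $E_i'\cap\Omega\subset E_i$, because every cell in the piece has an interior site as an endpoint. We have $\mathsf P_0(E_i'|\mathcal G_j)\ge2q$ for an absolute $q>0$. Indeed, the first piece has no interior site. The three pieces of length $\Lambda-1$ have bounded length and positive end depths. Every other piece has end depths $y,z>4$ and length $\ell\le10\Lambda yz$. By (11), its bridge stays above $2$ with probability at least $1-e^{-1/(20\Lambda)}$.

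2. Let $F_i'$ require that at most $N^{3/4}$ sites of the piece, endpoints included, have $Y\in[1,2]$. Then $F_i'\subset F_i$. The bridge variance at the $k$th interior site is $k(\ell-k)/\ell$, so the expected number of such sites is at most $C\sqrt N$. Thus $\mathsf P_0(F_i'|\mathcal G_j)\ge3/4$.

3. The depth $Y_j$ has conditional variance $1/2$ and conditional mean in $[1,2]$. Each of its signs therefore has conditional probability at least $0.002$. On $\Omega\cap A_j$, this sign determines $\chi_j$.

To transfer these estimates to $\mathsf P$, observe that $E'\cap\Omega\subset E$ implies

$$
\mathsf E_0\big[\mathsf P_0(E'|\mathcal G_j)-\mathsf P(E|\mathcal G_j)\big]_+\le3\delta. \tag{26}
$$

Indeed, for every $A\in\mathcal G_j$, Eq. (10) gives

$$
\mathsf P_0(E'\cap A)\le\mathsf P(E\cap A)+2\delta\le\mathsf E_0[\mathbf 1_A\mathsf P(E|\mathcal G_j)]+3\delta.
$$

Markov's inequality applied to (26) now yields $\mathsf P_0(A_j\setminus B_j)\le C(L+1)\delta$. By (5), $\delta\le C/N$. So (25) and (10) imply (24).

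### B. Erasing the other crossings

Fix $j$. On $B_j$, define

$$
\hat E_i=\frac{\mathbf 1_{E_i}}{\mathsf P(E_i|\mathcal G_j)},\qquad \hat F_i=\frac{\mathbf 1_{F_i}}{\mathsf P(F_i|\mathcal G_j)}.
$$

The weight $\prod_i\hat E_i$ removes all upcrossings outside cell $j$, but it is too large for our purpose. We replace it by a truncated expansion of Hoeffding type [17], with $S$ running over sets of pieces:

$$
\lambda_j=\mathbf 1_{B_j}\sum_{|S|\le p}\ \prod_{i\in S}(\hat E_i-\hat F_i)\prod_{i\notin S}\hat F_i. \tag{27}
$$

Without the restriction on $|S|$, the sum would equal $\prod_i\hat E_i$.

Let $f$ be a statistic of order $p$. If $|S|>p$, then by locality each term of $f$ ignores some piece $i\in S$. The factor $\hat E_i-\hat F_i$ has conditional mean zero, so the omitted terms contribute nothing:

$$
\mathsf E[\lambda_j\zeta_jf]=\mathsf E\Big[\mathbf 1_{B_j}\zeta_jf\prod_i\hat E_i\Big]. \tag{28}
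$$

Put $\beta=\sum_j\mathsf P(B_j)$, so that $\beta\ge cN^{0.49}$. Define

$$
\psi_j=\frac{\lambda_j\zeta_j}{\beta},\qquad R=\frac1\beta\sum_j\mathbf 1_{B_j}\frac{\chi_j}{h_j}\prod_i\hat E_i,
$$

where each product runs over the pieces for that $j$. The weight $R$ is bounded, is nonnegative and has mean one. It is supported on trajectories for which $X$ is nonempty and lies in one cell. On the right side of (28), $\chi_j=0$ forces $X=\emptyset$. Summing over $j$ therefore gives

$$
\mathsf E\Big[f\sum_j\psi_j\Big]=\mathsf E[Rf]-f(\emptyset). \tag{29}
$$

Choose $c_2$ so that $q^{-p}\le N^{0.01}$. By (23) and (27),

$$
|\lambda_j|\le4^{3L+3}q^{-p}\le CN^{0.02}.
$$

Since $E_i\subset F_i$, the weight $\lambda_j$ vanishes unless every $F_i$ holds. Hence, if any $\psi_j$ is nonzero, there are at most $(3L+3)N^{3/4}+1$ active cells. We obtain the pointwise bound

$$
\sum_j\psi_j^2\le C(\ln N)\,N^{0.75+0.04-0.98}\le N^{-1/6}. \tag{30}
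$$

### C. Restoring positivity

The sum $\sum_j\psi_j$ need not be small pointwise. We replace it by a small function that has the same effect on statistics of order $p$. The tool is a complex product of the kind used by Salem and Zygmund [18].

Let $\mathcal H$ be generated by the set of active cells and the path outside their interiors. Activity depends only on the end states. So, given $\mathcal H$, the paths in the active cells are independent bridges, and each $\zeta_j$ has conditional mean zero.

Every $\lambda_j$ is $\mathcal H$-measurable. This is why $E_i$ excludes active cells: deciding whether $E_i$ holds never requires looking inside one.

By locality, each term of $f$ depends on at most $p$ cells. Consequently, a product of more than $p$ distinct $\psi_j$ is orthogonal to $f$. The function

$$
s\ \longmapsto\ \mathsf E\Big[f\ \mathrm{Im}\prod_j(1+\mathrm is\psi_j)\Big]
$$

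is therefore a real polynomial of degree at most $p$. Its derivative at zero is given by (29).

Bernstein's inequality [19] states that a real polynomial $\Pi$ of degree at most $p$ satisfies

$$
|\Pi'(0)|\le\frac p{s_0}\max_{|s|\le s_0}|\Pi(s)|.
$$

Take $s_0=N^{1/12}$. By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu$ on $[-s_0,s_0]$, of total variation at most $p/s_0$, such that $\int\Pi\,d\nu=\Pi'(0)$ for all these polynomials. Define

$$
\Theta=\int\mathrm{Im}\prod_j(1+\mathrm is\psi_j)\,\nu(ds).
$$

By (30), the modulus of the product is at most $\exp(\frac12s^2\sum_j\psi_j^2)\le\sqrt e$. Hence, for large $N$,

$$
|\Theta|\le\sqrt e\,pN^{-1/12}\le\tfrac14,\qquad \mathsf E[\Theta f]=\mathsf E[Rf]-f(\emptyset). \tag{31}
$$

Finally, set

$$
u=\frac{\mathcal S_N}{1+\mathsf E[\Theta;\,X=\emptyset]},\qquad \rho=(1-u\Theta+uR)\,\mathbf 1\{X\ne\emptyset\}. \tag{32}
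$$

We have $\frac45\mathcal S_N\le u\le\frac43$, so $\rho$ is nonnegative and bounded. The choice of $u$ gives $\mathsf E[1-u\Theta;\,X=\emptyset]=u$. Also, $R=0$ when $X=\emptyset$. For every statistic of order $p$, Eq. (31) now yields

$$
\mathsf E[\rho f]=\mathsf Ef-u\,\mathsf E[\Theta f]+u\,\mathsf E[Rf]-uf(\emptyset)=\mathsf Ef.
$$

Taking $f=1$ shows that $\rho\,\mathsf P$ is a probability law. It is $p$-equivalent to the oscillator and gives no mass to $X=\emptyset$.

Under the weight $R$, the first upcrossing lies in a cell. The peaks with numbers in $[N/3,\,2N/3+1]$ therefore gain mass at least $u-u/4\ge\frac35\mathcal S_N$. This proves Theorem 2. ∎

## VII. Truncation versus multiscale approximations

Assume $\varepsilon\le N^{-C_1}$, so that both theorems apply.

For the reset $a=0$ of [6], Eqs. (10) and (12) show that each of the first $N$ peaks has mass at least $cN^{-3/2}$. Formula (20) thus reproduces the shape of each of them with relative integrated error $O(N^{-3/2})$. It uses $O(\ln N)$ densities, whereas truncation in the weak-noise limit needs $N$.

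With $p\le c_2\ln N$, the entire tail beyond the $N$th peak can be moved to earlier times without changing any of the $p$ densities. This tail has mass at least $cN^{-1/2}$, while the middle third of the peaks has mass at most $CN^{-1/2}$. At least one peak therefore changes by a fixed fraction of its mass. For large $p$ and sufficiently small $\varepsilon$, the number of peaks determined by $p$ densities lies between $e^{cp}$ and $e^{Cp}$.

The contrast is stronger for $a=3\sqrt N$. The reflection principle and (10) give $\mathcal S_N>0.99$, while the process of Theorem 2 fires with certainty. Every formula based on $n_1,\dots,n_p$ on $[0,\tau_N]$, with $p\le c_2\ln N$, therefore misses the firing probability of one of the two processes by more than $0.49$. This includes the Hertz and Stratonovich approximations. Any upper bound on the firing probability that uses only these data, and is valid for all processes, must return at least $1$ for the oscillator itself.

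For example, take $\gamma=D/2$, $N=\lfloor\varepsilon^{-1/C_1}\rfloor$ and $a=3\sqrt N$. The necessary and sufficient order is then comparable to $\ln(1/\gamma)$, the logarithm of the quality factor.

These conclusions have limits. The constants are large and have not been optimized, so we make no claim about numerical efficiency or about the particular parameter values plotted in [6]. Resets at a fixed distance from the grazing orbit are not covered. The lower bound does not restrict methods that also use the Gaussian or Markov structure of (4), or crossing densities after $\tau_N$.

## VIII. Summary

We have determined, up to a constant factor, how many joint densities of upcrossings are needed to recover $N$ peaks of the FPT density in the resonate-and-fire model. The results hold for large $N$, nearly grazing reset, and $D+\gamma^2/D$ below a fixed power of $1/N$.

An expansion in the number of grid refinements gives a nonnegative approximation of order $O(\ln N)$ with integrated error at most $2N^{-3}$. This is exponentially fewer densities than the $N$ required by truncation or the $\sqrt N$ provided by general approximate inclusion–exclusion. Below a smaller constant times $\ln N$, the crossing densities on the observed interval cannot distinguish the oscillator from a process that is certain to fire.
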